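# THE PRICE OF OVERLAPS: EXACT SAMPLE COMPLEXITY OF TWO-LOSS GEOMETRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The effect of a distribution shift on test loss depends on how the eigenvectors of the train and test Hessians overlap. These overlaps are usually measured with far fewer examples than parameters. We determine what such measurements can reveal, for Gaussian inputs in dimension $d$ and an observer who already knows both spectra. We first prove an information law: the Fisher information about the relative position of two covariance matrices splits into explicit contributions from traces of noncommutative words in them. In the overparameterized regime, this gives the minimax risk of every polynomial overlap functional, with the exact constant whenever the risk vanishes. If the spectra have $k$ and $l$ levels, the overlap function can be learned from $n$ train and $m$ test examples if and only if $n^{k-1}m^{l-1}\gg d^{k+l-4}$. For arbitrary bulk spectra, we then characterize the continuous overlap functionals that can be estimated consistently and, at noncritical sample sizes, find the limiting risk of the others. In particular, for a continuous train spectrum, the cost of a covariate shift cannot be forecast from $d^{1-s}$ train examples for any $s>0$, even if the test Hessian is known exactly.

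## 1 INTRODUCTION

A pair of Hessians carries more information than its two spectra. *Beyond Spectra* (Anonymous, under review) shows that the loss caused by training noise is an integral against the eigenvector overlap function. It proposes measuring this function to diagnose harmful domain shifts, and does so for a ResNet-20 with 5000 examples and roughly 270,000 parameters. Its transfer law shows that sampling deforms overlaps. This leaves the inverse question: which features of the population overlaps can be recovered at all, and from how much data?

Random matrix theory describes the deformation when sample size is proportional to dimension (Bun et al., 2018; Lin & Pan, 2024). It does not give lower bounds for arbitrary estimators. Recent recovery limits for alignment concern the sample and population eigenvectors of one spiked matrix (Gurdogan & Shkolnik, 2026).

The closest work concerns a single spectrum. Kong & Valiant (2017) estimate the $p$th spectral moment from order $d^{1-2/p}$ samples, using the cycle statistics of Li et al. (2014). They show that this order is necessary for constant relative error over unrestricted covariances. Moment matching also underlies lower bounds for explained variance (Kong & Valiant, 2018), and related bounds are now known for quantum spectra (Fanizza et al., 2026). The same exponents mark phase transitions of isotropic Wishart matrices (Bubeck et al., 2016; Chételat & Wells, 2019). Degree-two statistics are well understood in covariance testing (Li & Chen, 2012; Cai & Ma, 2013).

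These results do not settle the overlap problem. Both spectra must stay fixed, the matrices do not commute, and the sample sizes may differ. An estimator might also exploit quantities such as $\operatorname{tr}(ABAB)$, which the overlap function does not determine. We handle these issues together by showing that the mean of any rotation-invariant statistic is locally close to a trace polynomial. To our knowledge, the resulting information law, thresholds and constants are new.

## 2 CONTRIBUTIONS

1. **Information law.** We compute the Fisher information about the joint geometry of two covariances, with a nonasymptotic error bound (3.1).
2. **Exact minimax risk.** Train and test sampling costs multiply. We find the leading constant and the threshold for learning the whole overlap function (3.2).
3. **Characterization of measurable overlaps.** We identify all consistently estimable overlap functionals and the limiting risk of the rest (3.3).
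4. **Limits on forecasting covariate shift.** We determine when a pilot sample can predict the cost of a shift (3.4).
5. **Estimators for general Hessians.** The upper rates need only a second-moment condition on per-example Hessians (3.5).

## 3 RESULTS

### 3.1 THEORETICAL FOUNDATIONS

Let $A=\Sigma_{\rm train}$ and $B=\Sigma_{\rm test}$ be the population Hessians of linear regression. Their eigenpairs are $(a_i,u_i)$ and $(b_j,u'_j)$, with eigenvalues in a fixed interval $[1/\kappa,\kappa]$. We observe independent samples
$$x_1,\dots,x_n\sim\mathcal N(0,A),\qquad y_1,\dots,y_m\sim\mathcal N(0,B).$$
For continuous $\phi$, the *overlap functional* is
$$\theta_\phi(A,B)=\frac1d\sum_{i,j}\phi(a_i,b_j)\,(u_i\cdot u'_j)^2. \tag{1}$$
This is the integral of $\phi$ against the overlap function and the two spectral measures. The weights sum to one, so $|\theta_\phi|\le\|\phi\|_\infty$.

A common rotation of $A$ and $B$ preserves (1). We therefore consider the *rotated experiment*, in which one Haar orthogonal matrix is applied to all the observations. It is equivalent to observing their Gram matrix.

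#### 3.1.1 Information is carried by trace words

A *word* $w=w_1\cdots w_r$ is a nonempty string in the letters $A,B$, taken up to cyclic shifts and reversal. Its length is $|w|=r$, and its *bidegree* $(p,q)$ counts the two letters. Let $\operatorname{sym}(w)$ be the number of the $2r$ choices of starting position and direction that reproduce the string. With $w_{r+1}=w_1$, put
$$v_w=\frac{\operatorname{sym}(w)}{n^pm^q}\prod_{j=1}^r\operatorname{tr}(w_jw_{j+1})\ \asymp\ \Big(\frac dn\Big)^p\Big(\frac dm\Big)^q. \tag{2}$$

The *cycle estimator* of $\operatorname{tr}w$ replaces the letters by matrices $x_ix_i^\top$ and $y_jy_j^\top$ from distinct examples, then averages the trace over all such choices. It is unbiased, and (2) will be its leading variance.

**Theorem 1 (Information law).** *Fix $N\ge1$. Put $\eta=\sqrt{\max(n,m)/d}$ and $\varepsilon=\eta+1/\min(n,m)$. Let $I$ be the Fisher information of the rotated experiment along a smooth path $(A_\tau,B_\tau)$, and define*
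$$J_N=\sum_{|w|\le N}\frac{(\partial_\tau\operatorname{tr}w)^2}{v_w}.$$
*There are $c,C>0$, depending only on $N$ and $\kappa$, such that whenever $\varepsilon\le c$,*
$$\big|\sqrt I-\sqrt{J_N}\big|\le C\varepsilon\sqrt{J_N}+C\eta^{N+1}\sqrt d\,\big(\|\dot A\|_F+\|\dot B\|_F\big). \tag{3}$$

To leading order, the data are as informative as independent Gaussian measurements of each $\operatorname{tr}w$ with variance $v_w$. If $n,m\le d^{1-\delta}$ and the path has speed $O(\sqrt d)$, a suitable $N$ makes the last term smaller than any given power of $d$.

*Proof sketch.* The variance of a statistic bounds all derivatives of its mean. Rotation invariance forces each derivative to be close to an invariant tensor, with an error controlled by the next derivative. Subtracting these tensors from the highest order downward leaves a negligible gradient. The full proof is in Appendix A. □

### 3.2 TRAIN AND TEST SAMPLING COSTS MULTIPLY

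From now on, $d\to\infty$ and both spectra are prescribed and known. Their empirical measures converge to $\mu$ and $\nu$, and their eigenvalues lie in the supports $S_A$ and $S_B$ of these limits. Write $k=|S_A|\ge2$ and $l=|S_B|\ge2$. Either may be infinite.

Let $\Theta_d$ be the set of all pairs with the prescribed spectra, and define
$$\mathcal R_d(\phi)=\inf_{\hat\theta}\sup_{(A,B)\in\Theta_d}\mathbb E(\hat\theta-\theta_\phi)^2.$$
Let $\mu_2,\nu_2$ be the second moments of $\mu,\nu$. In terms of their quantile functions, let $\gamma=\int_0^1F_\mu^{-1}F_\nu^{-1}$. This is the limit of $\max_{\Theta_d}d^{-1}\operatorname{tr}AB$, attained by aligning the eigenvectors in sorted order.

**Theorem 2 (Product law).** *Let $n,m\to\infty$ with $n,m\le d^{1-\delta}$ for some $\delta>0$. Let $\phi=\sum_{p<k,\,q<l}c_{pq}a^pb^q$ be a polynomial with at least one mixed term, and put*
$$V=\frac{2\gamma^2}{nm}\sum_{p,q\ge1}c_{pq}^2\Big(\frac{\mu_2d}{n}\Big)^{p-1}\Big(\frac{\nu_2d}{m}\Big)^{q-1}. \tag{4}$$
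*Then $\mathcal R_d(\phi)\asymp\min(1,V)$. If $V\to0$, then*
$$\mathcal R_d(\phi)=(1+o(1))\,V,$$
*and cycle estimators attain this risk.*

The proof is in Appendix C.1. For finite $k$ and $l$, interpolation puts every function on $S_A\times S_B$ in the required polynomial form. The overlap of one train eigenspace with one test eigenspace corresponds to a product of Lagrange polynomials, so $c_{k-1,l-1}\ne0$.

**Corollary 1.** *In the regime of Theorem 2, with $k,l<\infty$, the overlap function can be estimated consistently if and only if*
$$\frac{n^{k-1}m^{l-1}}{d^{k+l-4}}\to\infty.$$

The two-scale model $k=l=2$ of *Beyond Spectra* is thus the only case whose threshold does not involve the dimension. In general, extra examples from one domain can compensate for a shortage in the other. For a fixed budget $n+m$, the leading risk is smallest at $n:m=(k-1):(l-1)$.

### 3.3 ONLY A TRIANGLE OF OVERLAP MOMENTS IS VISIBLE

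Let $n\asymp d^{1-s}$ and $m\asymp d^{1-t}$, where $s,t<1$ may be zero or negative. Write $s_+=\max(s,0)$. Call a word or monomial of bidegree $(p,q)$ *visible* if
$$ps_++qt_+<2.$$
Let $\mathcal C_{s,t}$ be the closed span, in $C(S_A\times S_B)$, of the visible monomials and the continuous functions of $a$ alone or of $b$ alone.

When $s,t>0$, there are finitely many visible words. Let $\omega(A,B)$ be the vector of their normalized traces $d^{-1}\operatorname{tr}w$. Let $\mathcal K$ be the compact set of limit points of $(\omega,\theta_\phi)$ along sequences in $\Theta_d$, and put
$$\Delta=\max\{\theta'-\theta:\ (\omega,\theta),(\omega,\theta')\in\mathcal K\}.$$

**Theorem 3 (Visibility law).** *Let $\phi$ be continuous.*

*(a) If $\phi\in\mathcal C_{s,t}$, then $\mathcal R_d(\phi)\to0$. Otherwise $\liminf\mathcal R_d(\phi)>0$. For $t\le0$, the lower bound holds even if $B$ is known.*

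*(b) If $s,t>0$ and $ps+qt\ne2$ for all integers $p,q\ge1$, then $\mathcal R_d(\phi)\to\Delta^2/4$.*

*Proof sketch.* We construct isospectral paths that change $\theta_\phi$ while fixing every visible word, including words such as $ABAB$. Theorem 1 bounds the information along these paths. See Appendices B, C.2 and C.3 for the full proof. □

### 3.4 FORECASTING THE COST OF COVARIATE SHIFT

Consider ridge regression trained on a number of examples proportional to $d$. By Theorem 3 of *Beyond Spectra*, its noise-induced test loss is asymptotically a multiple of $\theta_\phi$ with
$$\phi(a,b)=\frac{ab}{(a+\tilde\lambda)^2}.$$
The multiplier and the effective ridge $\tilde\lambda\ge0$ do not depend on eigenvectors. Forecasting this loss from a pilot sample therefore amounts to estimating $\theta_\phi$.

**Corollary 2.** *Suppose $S_A=\{\sigma_1,\dots,\sigma_k\}$ and $\sum_i\tilde\lambda/(\sigma_i+\tilde\lambda)\ne1$. In the regime of Theorem 2, a consistent forecast exists if and only if $n^{k-1}m/d^{k-2}\to\infty$. If $S_A$ is infinite and $n\asymp d^{1-s}$ with $0<s<1$, no consistent forecast exists, even if $B$ is known.*

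*Proof.* We have $a/(a+\tilde\lambda)^2=\partial_{\tilde\lambda}[\tilde\lambda/(a+\tilde\lambda)]$. The coefficient of $a^{k-1}$ in its interpolating polynomial is therefore
$$(-1)^{k-1}\,\frac{1-\sum_i\tilde\lambda/(\sigma_i+\tilde\lambda)}{\prod_i(\sigma_i+\tilde\lambda)}\ne0,$$
and Theorem 2 applies. On an infinite set this rational function agrees with no polynomial, so Theorem 3(a) gives the second claim. □

The unavoidable error can be arbitrarily large. Take least squares, so that $\phi=b/a$ and the unshifted value is $1$. Fix an integer $P\ge2/s$ and $0<\zeta<1$. Give $A$ the levels $\zeta+j$ with weights $2^{-P-1}\binom{P+1}{j}$, for $0\le j\le P+1$.

Let $B$ equal $1$ on the even levels and $\zeta$ on the odd levels, or the reverse. The two pairs have the same spectra and agree on all words with at most $P$ letters $A$. Yet $\theta_\phi\ge2^{-P-1}/\zeta$ for the first pair and $\theta_\phi\le1$ for the second. Hence $\Delta\ge2^{-P-1}/\zeta-1$.

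### 3.5 ESTIMATORS FOR GENERAL HESSIANS

Replace $x_ix_i^\top$ and $y_jy_j^\top$ by per-example Hessians of any model, evaluated at parameters independent of those examples. Suppose the two samples are independent and i.i.d., with means $A,B$ of bounded norm. Suppose also that each per-example Hessian $H$ satisfies
$$\operatorname{Var}\operatorname{tr}(HE)\le K\|E\|_F^2\quad\text{for all symmetric }E.$$
The cycle estimator of $d^{-1}\operatorname{tr}A^pB^q$ remains unbiased. For $n,m\ge p+q$, its variance is at most
$$Cd^{-2}(1+d/n)^p(1+d/m)^q \tag{5}$$
(Appendix A.2). The rates of Theorem 2 are therefore minimax over any such class that contains Gaussian linear regression.

## 4 DISCUSSION

Overlaps have a statistical cost that persists when both spectra are known. Each additional degree of polynomial resolution multiplies the risk by order $d/n$ on the train side or $d/m$ on the test side. Refining an overlap plot beyond the visible triangle describes the sampled Hessians more precisely, but cannot give uniformly consistent estimates of the finer population overlaps.

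Our exact constants require Gaussian inputs, bounded condition numbers and polynomially fewer examples than parameters. We do not determine the constant in the proportional regime or the limiting risk on the critical lines $ps+qt=2$. Hessians evaluated on the examples used to fit the parameters also need a separate analysis.

## REFERENCES

Anonymous. Beyond spectra: Eigenvector overlaps in loss geometry. Under review.

A. Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. *Sankhyā*, 8, 1946.

S. Bubeck, J. Ding, R. Eldan, and M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms*, 49, 2016.

J. Bun, J.-P. Bouchaud, and M. Potters. Overlaps between eigenvectors of correlated random matrices. *Physical Review E*, 98, 2018.

T. Cai and Z. Ma. Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli*, 19, 2013.

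D. Chételat and M. Wells. The middle-scale asymptotics of Wishart matrices. *Annals of Statistics*, 47, 2019.

Y. Dabrowski. A note about proving non-Γ under a finite non-microstates free Fisher information assumption. *Journal of Functional Analysis*, 258, 2010.

M. Fanizza, R. O'Donnell, and C. Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680, 2026.

R. Gill and B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

R. Goodman and N. Wallach. *Symmetry, Representations, and Invariants*. Springer, 2009.

H. Gurdogan and A. Shkolnik. Recovery limits for eigenvector alignment in HDLSS spiked covariance models. arXiv:2609.23081, 2026.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 1948.

W. Kong and G. Valiant. Spectrum estimation from samples. *Annals of Statistics*, 45, 2017.

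W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

D. Kunisky, C. Moore, and A. Wein. Tensor cumulants for statistical inference on invariant distributions. *FOCS*, 2024.

J. Li and S. X. Chen. Two sample tests for high-dimensional covariance matrices. *Annals of Statistics*, 40, 2012.

Y. Li, H. Nguyen, and D. Woodruff. On sketching matrix norms and the top singular vector. *SODA*, 2014.

Z. Lin and G. Pan. Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. arXiv:2404.18173, 2024.

M. Wahl. Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723, 2021.

## A PROOF OF THE INFORMATION LAW

Fix a base pair $(A,B)$, at which all derivatives are evaluated. For $\alpha=(p,q)$, write $|\alpha|=p+q$, $\alpha!=p!\,q!$ and $\mathbf n^\alpha=n^pm^q$. Bidegrees are ordered coordinatewise.

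Let $D^\alpha F$ be the derivative of order $p$ in the first matrix and $q$ in the second. It is a multilinear form on symmetric matrices. We identify it with a tensor in $(\mathbb R^d)^{\otimes2|\alpha|}$ that is symmetric in the two legs of each slot.

Write $\|\cdot\|$ for the Euclidean norm of this tensor. Write $\|\cdot\|_*$ for the norm after *whitening*, which applies $A^{1/2}$ to each train leg and $B^{1/2}$ to each test leg. The two norms are equivalent, with constants depending only on $\kappa$ and $|\alpha|$. Define
$$Q_N(F)=\sum_{1\le|\alpha|\le N}\frac{2^{|\alpha|}}{\alpha!\,\mathbf n^\alpha}\|D^\alpha F\|_*^2.$$

### A.1 Variance and derivatives

The next lemma specializes the bound of Bhattacharyya (1946) and the decomposition of Hoeffding (1948).

**Lemma 1.** *(i) If $T$ is a bounded statistic and $\psi(A',B')=\mathbb E_{A',B'}T$, then*
$$Q_N(\psi)\le\big(1+C/\min(n,m)\big)\operatorname{Var}T.$$

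*(ii) Let $F$ be a linear combination of traces of words of length at most $N\le\min(n,m)$. With $(n)_p$ the falling factorial, its cycle estimator $\hat F$ satisfies*
$$\operatorname{Var}\hat F=\sum_{\alpha\ne0}\frac{2^{|\alpha|}\|D^\alpha F\|_*^2}{\alpha!\,(n)_p(m)_q}=\big(1+O(1/\min(n,m))\big)Q_N(F).$$

*Proof.* (i) Put $z_i=A^{-1/2}x_i$. For small symmetric $E$, the likelihood ratio for replacing $A$ by $A^{1/2}(I+E)A^{1/2}$ has the Wick expansion
$$\sum_{p\ge0}\frac1{p!}:\!\Big(\frac12\sum_iz_i^\top Ez_i\Big)^p\!:.$$
Indeed, both have inner product $\exp(\frac12\sum_i h_i^\top Eh_i)$ with $\exp\sum_i(h_i\cdot z_i-|h_i|^2/2)$. The test sample has the same expansion.

Let $\mathcal E$ be the whitened tensor $D^\alpha\psi$. The expansion gives $\|\mathcal E\|^2=\mathbb E[TZ_\alpha]$, where $Z_\alpha$ is the derivative of the likelihood ratio contracted with $\mathcal E$. This is a Wick polynomial of bidegree $(2p,2q)$, so the $Z_\alpha$ are centered and mutually orthogonal. Wick's formula gives
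$$\mathbb EZ_\alpha^2=4^{-|\alpha|}\sum_{\pi\in\mathfrak S_{2p}\times\mathfrak S_{2q}}n^{c_1(\pi)}m^{c_2(\pi)}\langle\mathcal E,\pi\mathcal E\rangle,$$
where $\pi$ permutes legs and $c_1,c_2$ count the free sample indices.

The $2^{|\alpha|}\alpha!$ permutations that map slots to slots each contribute $\mathbf n^\alpha\|\mathcal E\|^2$ to the sum. Every other permutation loses at least one factor of $n$ or $m$, and $|\langle\mathcal E,\pi\mathcal E\rangle|\le\|\mathcal E\|^2$. Hence
$$\mathbb EZ_\alpha^2\le\big(1+C/\min(n,m)\big)\,2^{-|\alpha|}\alpha!\,\mathbf n^\alpha\|\mathcal E\|^2.$$
Bessel's inequality proves (i).

(ii) Put $X_i=x_ix_i^\top-A$ and $Y_j=y_jy_j^\top-B$. Multilinearity gives
$$\hat F-F=\sum_{\alpha\ne0}\frac1{\alpha!\,(n)_p(m)_q}\sum_{\text{distinct}}D^\alpha F[X_{i_1},\dots,X_{i_p},Y_{j_1},\dots,Y_{j_q}]. \tag{6}$$
Terms using different sets of examples are orthogonal, and each set occurs $\alpha!$ times. For standard Gaussian $z$, the covariance of $zz^\top$ is twice the identity on symmetric matrices. The formula follows. □

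### A.2 Products of traces are nearly orthogonal

For a nonempty multiset $W$ of words, define
$$G_W(A',B')=\prod_{w\in W}\big(\operatorname{tr}w(A',B')-\operatorname{tr}w(A,B)\big).$$
Let $\alpha(W)$ be the total bidegree. Nearly orthogonal invariant bases also underlie the low-degree analysis of Kunisky et al. (2024).

**Lemma 2.** *There are positive numbers $v_W$, given by (2) when $W$ is a single word, such that for small $\eta$ and all coefficients $c_W$,*
$$Q_N\Big(\sum_{|\alpha(W)|\le N}c_WG_W\Big)=(1+O(\eta))\sum_Wc_W^2v_W.$$

*Proof.* First consider the top derivative, with $\alpha=\alpha(W)$ and $r=|\alpha|$. Assign slots to letters of the same type in $\alpha!$ ways, and orient each slot in two ways. This expresses $D^\alpha G_W$ as $2^{-r}$ times a sum of $\alpha!\,2^r$ *matching tensors*, which are products of Kronecker deltas pairing the $2r$ legs.

A matching joins the slots into cycles that spell $W$. Different multisets therefore use different matchings. For a single word $w$, each matching that occurs does so $\operatorname{sym}(w)$ times.

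The whitened inner product of two matching tensors is a product of traces, one for each loop of their union. Distinct matchings give at most $r-1$ loops and hence contribute $O(d^{r-1})$. Equal matchings give $r$ factors of the form $\operatorname{tr}(w_jw_{j+1})\asymp d$. So the top derivatives have squared norms of order $d^r$ and pairwise correlations $O(1/d)$. For a single word,
$$\|D^\alpha G_w\|_*^2=(1+O(1/d))\,\alpha!\,2^{-r}\operatorname{sym}(w)\prod_j\operatorname{tr}(w_jw_{j+1}).$$
The top derivatives thus give the claimed formula, with $v_W\asymp d^r/\mathbf n^\alpha$.

For lower derivatives, the form $(E_1,\dots,E_j)\mapsto\operatorname{tr}(E_1M_1\cdots E_jM_j)$ has norm at most $\prod_i\|M_i\|_F$. Each factor of $G_W$ vanishes at the base pair, so it must be differentiated at least once. Therefore
$$\|D^\beta G_W\|^2\le Cd^{|\beta|}, \tag{7}$$
and this derivative vanishes unless $\beta\le\alpha$. If $\beta\le\alpha$ and $\beta\ne\alpha$, then $d^{|\beta|}/\mathbf n^\beta\le C\eta^2v_W$. There are boundedly many $W$, and $1/d\le\eta$, so the triangle inequality finishes the proof. □

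Identity (6) also holds for the general Hessians of Section 3.5. The covariance operator of a tensor product of $j$ independent centered Hessians has norm at most $K^j$. Combining this with (7), which needs only bounded operator norms, proves (5).

### A.3 Invariant functions are locally close to invariant polynomials

We use two classical facts (Goodman & Wallach, 2009). Put $K_{ij}=e_ie_j^\top-e_je_i^\top$, and let $\Pi$ be the orthogonal projection onto $SO(d)$-invariant tensors.

First, for $d\ge3$, every tensor $\xi$ satisfies
$$\sum_{i<j}\|K_{ij}\cdot\xi\|^2\ge(d-1)\|\xi-\Pi\xi\|^2. \tag{8}$$
This holds because the Casimir eigenvalue at a nonzero integer highest weight $\lambda$ is $\sum_i\lambda_i(\lambda_i+d-2i)\ge d-1$.

Second, invariant tensors of order less than $d$ are spanned by matching tensors. Consequently, for $d>2N$, invariant polynomials of degree at most $N$ are spanned by $1$ and the $G_W$ with $|\alpha(W)|\le N$.

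The next lemma is the main step. It is a higher-order, finite-dimensional relative of Voiculescu's free Poincaré inequality (see Dabrowski, 2010).

**Lemma 3.** *Let $\psi$ be smooth on positive definite pairs and invariant under simultaneous conjugation by $SO(d)$. There is an invariant polynomial $R$ of degree at most $N$ such that, for $1\le|\alpha|\le N$,*
$$\|D^\alpha(\psi-R)\|^2\le Cd^{|\alpha|-N-1}\sum_{\beta\ge\alpha,\ |\beta|=N+1}\|D^\beta\psi\|^2. \tag{9}$$
*The same holds for the group $SO(d_1)\times SO(d_2)$ when $d_1+d_2=d$ and $d_1\asymp d_2$.*

*Proof.* For invariant $F$, the tensor $D^\alpha F$ transforms equivariantly. Differentiating along the rotation $e^{\tau K}$ gives
$$K\cdot D^\alpha F=D^{\alpha+(1,0)}F\big[[K,A],\,\cdot\,\big]+D^{\alpha+(0,1)}F\big[[K,B],\,\cdot\,\big].$$
The maps $K\mapsto[K,A]$ and $K\mapsto[K,B]$ have norm at most $\kappa$, and the $K_{ij}/\sqrt2$ are orthonormal. By (8),
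$$\|(1-\Pi)D^\alpha F\|^2\le\frac{4\kappa^2}{d-1}\Big(\|D^{\alpha+(1,0)}F\|^2+\|D^{\alpha+(0,1)}F\|^2\Big). \tag{10}$$

Build $R=\sum_{1\le|\alpha|\le N}R_\alpha$ in order of decreasing $|\alpha|$. Take $R_\alpha$ to be the homogeneous polynomial of bidegree $\alpha$ with
$$D^\alpha R_\alpha=\Pi D^\alpha\Big(\psi-\sum_{|\beta|>|\alpha|}R_\beta\Big).$$
Each $R_\alpha$ is invariant, and $\Pi D^\alpha(\psi-R)=0$ for $1\le|\alpha|\le N$. Apply (10) repeatedly to $F=\psi-R$ until order $N+1$, where the derivatives of $R$ vanish. This proves (9).

For the product group, sum over the generators of both factors. The gap in (8) becomes $\min(d_1,d_2)-1$, and the argument is otherwise unchanged. □

### A.4 Proof of Theorem 1

The score of the rotated experiment is an invariant, square-integrable statistic. Invariant statistics have the same law in the rotated and original experiments. Cauchy–Schwarz and truncation of the score therefore give
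$$\sqrt I=\sup\{|\partial_\tau\mathbb ET|:\ T\text{ bounded and invariant},\ \operatorname{Var}T\le1\}.$$

Fix such a $T$, with mean $\psi$, and take $R$ from Lemma 3. Lemma 1(i), applied at order $N+1$, gives $\|D^\beta\psi\|^2\le C\mathbf n^\beta$. By (9),
$$\|D^\alpha(\psi-R)\|^2\le C\mathbf n^\alpha\eta^{2(N+1-|\alpha|)}. \tag{11}$$
Thus $Q_N(\psi-R)\le C\eta^2$, and Lemma 1(i) yields $Q_N(R)\le1+C\varepsilon$.

Write $R=\text{const}+\sum_Wc_WG_W$. Lemma 2 gives $\sum_wc_w^2v_w\le1+C\varepsilon$. Only single words contribute to the gradient of $R$ at the base pair, so
$$|\partial_\tau R|=\Big|\sum_wc_w\,\partial_\tau\operatorname{tr}w\Big|\le(1+C\varepsilon)\sqrt{J_N}.$$
By (11) with $|\alpha|=1$, the gradient of $\psi-R$ has norm at most $C\sqrt d\,\eta^{N+1}$. This proves the upper bound in (3).

For the lower bound, set $c_w=(\partial_\tau\operatorname{tr}w)/v_w$ at the base pair and $F=\sum_{|w|\le N}c_w\operatorname{tr}w$. The statistic $\hat F$ is invariant, and its mean has derivative $J_N$. Its variance is $(1+O(\varepsilon))J_N$ by Lemmas 1(ii) and 2. The Cramér–Rao inequality gives $I\ge(1-C\varepsilon)J_N$. □

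## B MOVING TRACE WORDS WITHOUT CHANGING SPECTRA

A word $A^{p_1}B^{q_1}\cdots A^{p_r}B^{q_r}$ is *reduced, of order $r$*, if $1\le p_i<k$ and $1\le q_i<l$ for all $i$.

Words in a single letter have constant trace on $\Theta_d$. Any other nonreduced word can be shortened using $\prod_{a\in S_A}(A-a)=0$ or its analogue for $B$. By induction, its trace is a constant plus a linear combination of traces of reduced words of strictly smaller bidegree. The coefficients of that combination do not depend on $d$.

**Lemma 4 (Control block).** *Let $F_1,\dots,F_M$ consist of traces of distinct reduced words and, optionally,*
$$\Phi=\sum_{i,j}\phi(a_i,b_j)(u_i\cdot u'_j)^2.$$
*If $\Phi$ is included, assume that $\phi$ is not of the form $f(a)+g(b)+\sum c_{pq}a^pb^q$ on $S_A\times S_B$, where the sum is over the listed words $A^pB^q$.*

*There are constants $c_0,D$ such that the following holds for every sufficiently small $\rho>0$ and all large $d$. One can select $D\lfloor\rho d\rfloor$ eigenvalues from each spectrum and a smooth family of pairs with these eigenvalues, indexed by $h\in\mathbb R^M$ with $|h|\le c_0\rho$, such that*
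$$F_i(h)=F_i(0)+d\,h_i.$$
*The first matrix is fixed. The second is conjugated by an orthogonal matrix whose derivative in $h$ has Frobenius norm at most $C_\rho\sqrt d$. The same constants work for every function sufficiently close to $\phi$ in the uniform norm.*

*Proof.* **Rings.** Index a basis of $\mathbb R^{2r}$ cyclically. Let $A$ be block diagonal on the pairs $\{2i-1,2i\}$, with blocks
$$\frac12\begin{pmatrix}a_i+a_i'&a_i-a_i'\\a_i-a_i'&a_i+a_i'\end{pmatrix},\qquad a_i,a_i'\in S_A.$$
Define $B$ likewise on the pairs $\{2i,2i+1\}$, using $b_i,b_i'\in S_B$. The blocks form the $2r$ edges of a ring, with two parallel edges when $r=1$. Rotate one marked block of $B$ through the angle $\pi/2$. This isospectral motion ends by reversing the sign of that block's off-diagonal entry.

The trace of a word of order $j$ is a sum over closed walks with $2j$ steps. Each step stays in place or crosses one edge. The sign reversal affects only walks that cross the marked edge an odd number of times. Such a walk crosses every edge an odd number of times.

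Hence words of order less than $r$ are unchanged, as is $\Phi$ when $r\ge2$. For a word of order $r$, the affected walks go exactly once around the ring. Its trace changes by
$$-2\cdot4^{-r}\sum\prod_{i=1}^r\big(a_i^{p_i}-(a_i')^{p_i}\big)\big(b_i^{q_i}-(b_i')^{q_i}\big), \tag{12}$$
where the sum runs over the $2r$ placements of its exponents around the ring.

**Independence.** The functions $a^p-(a')^p$, for $1\le p<k$, are linearly independent on $S_A^2$, and likewise for $B$. So products in (12) with different exponent sequences are linearly independent. Different words have disjoint sets of exponent sequences.

Suppose a linear combination of the $F_i$ is unchanged by every ring motion. Working down from the largest order, (12) shows that every word of order at least two has coefficient zero.

What remains is an unnormalized overlap functional with some kernel $\chi$. Rings of order one give
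$$\chi(a,b)-\chi(a',b)-\chi(a,b')+\chi(a',b')=0.$$
Thus $\chi=f(a)+g(b)$. The hypothesis on $\phi$ forces the coefficient of $\Phi$ to vanish, and (12) with $r=1$ removes the remaining coefficients.

It follows that the velocity vectors of $(F_1,\dots,F_M)$, over all rings and all angles, span $\mathbb R^M$. Choose $M$ rings and angles that give a basis, and take their direct sum, of dimension $D$. Each $F_i$ is additive over direct sums. As a function of the $M$ angle offsets $z$, the vector $(F_i)$ therefore has an invertible Jacobian $\mathsf J$ at $z=0$.

**Replication.** By continuity, the Jacobian stays within $\sigma_{\min}(\mathsf J)/2$ of $\mathsf J$ on a fixed ball of angles, even after small changes to the eigenvalues and to $\phi$. Every neighborhood of a support point contains a positive fraction of the prescribed eigenvalues. For small $\rho$, we can therefore build $L=\lfloor\rho d\rfloor$ such perturbed copies from disjoint sets of prescribed eigenvalues.

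Use the same angles $z$ in all copies. The average of their maps satisfies the same Jacobian bound. It thus has a smooth inverse, with bounded derivative, on a ball of fixed radius about its value at zero. Choose $z(h)$ to displace this average by $dh/L$. Then $\|\partial_hz\|\le C/\rho$, which gives the derivative bound. □

## C PROOFS OF THE MINIMAX THEOREMS

We use the van Trees inequality (Gill & Levit, 1995). For a smooth family indexed by $|\tau|\le r_0$, under the prior $r_0^{-1}\cos^2(\pi\tau/2r_0)$, every estimator of $\tau$ has Bayes mean squared error at least
$$\big(\sup_\tau I(\tau)+\pi^2/r_0^2\big)^{-1}. \tag{13}$$
The set $\Theta_d$ and the target are rotation invariant. So if $\partial_\tau\theta_\phi=1$ along a path in $\Theta_d$, then (13) for the rotated experiment bounds $\mathcal R_d(\phi)$ from below. Wahl (2021) also combines Haar priors with van Trees bounds, for subspace estimation.

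### C.1 Proof of Theorem 2

Write (4) as $V=\sum_{p,q\ge1}c_{pq}^2V_{pq}$. Since $\operatorname{sym}(A^pB^q)=2$, we have, uniformly on $\Theta_d$,
$$d^{-2}v_{A^pB^q}=(1+o(1))\,V_{pq}\Big(\frac{\operatorname{tr}AB}{d\gamma}\Big)^2. \tag{14}$$

**Upper bound.** The unmixed terms of $\theta_\phi$ are known. Estimate the mixed terms by cycle estimators. Lemmas 1(ii) and 2, together with (14), give variance at most $(1+o(1))V$. The zero estimator has bounded risk.

**Lower bound.** Since $V\le Cd^{\deg\phi}$ and $\eta\le d^{-\delta/2}$, we can fix $N\ge\deg\phi$ with $d\eta^{N+1}=o(V^{-1/2})$. Apply Lemma 4 to all reduced words of length at most $N$. Outside the control block, align the remaining eigenvalues in sorted order. Then $d^{-1}\operatorname{tr}AB=\gamma+O(\rho)+o(1)$ throughout the family.

Follow the path $\tau h$, where
$$h_{A^pB^q}=c_{pq}V_{pq}/V$$
and all other coordinates vanish. Each nonzero coordinate is at most $1/|c_{pq}|$ in absolute value. The path therefore exists for $|\tau|\le r_0$, with $r_0>0$ independent of $d$. It has speed $O(\sqrt d)$ and satisfies $\partial_\tau\theta_\phi=1$.

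By (14), the reduced words contribute
$$(1+O(\rho)+o(1))\sum_{p,q}\frac{h_{A^pB^q}^2}{V_{pq}}=\frac{1+O(\rho)+o(1)}V$$
to $J_N$. The derivative of a nonreduced word $w$ is a bounded combination of derivatives of reduced words $w'$ of smaller bidegree. For these, $v_{w'}\le C\eta^2v_w$. So nonreduced words contribute $O(\eta^2/V)$.

Theorem 1 gives $I\le(1+O(\rho)+o(1))/V$. By (13),
$$\mathcal R_d(\phi)\ge\Big(\frac{1+O(\rho)+o(1)}V+\frac{\pi^2}{r_0^2}\Big)^{-1}.$$
This is at least $c\min(1,V)$. If $V\to0$, let $d\to\infty$ and then $\rho\to0$ to obtain the exact constant. □

### C.2 Proof of Theorem 3(a)

**Sufficiency.** Functions of one variable give known quantities. By (5), each visible monomial can be estimated with variance $O(d^{ps_++qt_+-2})=o(1)$. Uniform approximation proves consistency on $\mathcal C_{s,t}$.

Now let $\phi\notin\mathcal C_{s,t}$. By Stone–Weierstrass, at least one of $s,t$ is positive.

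**The case $s,t>0$.** Apply Lemma 4 to $\Phi$ and all visible reduced words, and vary only the coordinate of $\Phi$. Along this path, all visible words and all words in a single letter have constant trace. Every other word of bounded length has $|\partial_\tau\operatorname{tr}w|\le Cd$ and $v_w\ge cd^2$. Theorem 1 with large $N$ gives $I=O(1)$, and (13) finishes this case.

**The case $t\le0<s$.** Let $P$ be the largest integer with $Ps<2$. There are $b,b'\in S_B$ for which $\phi(\cdot,b)-\phi(\cdot,b')$ is not a polynomial of degree at most $P$ on $S_A$. Otherwise, interpolation would give
$$\phi(a,b)=\phi(a,b')+\sum_{p\le P}g_p(b)a^p$$
with continuous $g_p$, placing $\phi$ in $\mathcal C_{s,t}$.

Use the construction of Lemma 4 with test levels $\{b,b'\}$. The list consists of $\Phi$ and the finitely many reduced words with at most $P$ letters $A$. Conjugate the control block so that its two-level test matrix $\tilde B$ is fixed and its train matrix $A_\tau$ moves. The eigenspaces of $\tilde B$ have dimensions $d_1,d_2\asymp d$.

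For small $\rho$, we can fill these eigenspaces with prescribed test eigenvalues as close to $b$ and $b'$ as needed. This defines the true test matrix on the block. Fix everything outside the block. Let $\bar\phi(a,b)$ and $\bar\phi(a,b')$ be the averages of $\phi(a,\cdot)$ over the two selected sets of eigenvalues. By the last assertion of Lemma 4, we may choose the path so that the block's contribution to $\theta_{\bar\phi}$ moves at unit speed while the listed words stay fixed.

As a prior, conjugate $A_\tau$ by a Haar element $g$ of $SO(d_1)\times SO(d_2)$. The matrix $B$ stays fixed and may be revealed. Conditional on $\tau$, the mean of $\theta_\phi$ is a constant plus $\tau$.

The conditional variance of $\theta_\phi$ tends to zero uniformly. For polynomial $\phi$, the functional is a polynomial in $g$ with Lipschitz constant $O(d^{-1/2})$, so the gap (8) gives variance $O(d^{-2})$. Uniform approximation handles continuous $\phi$. It therefore suffices to bound the Bayes risk for $\tau$ from below.

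Only the train coordinates in the control block carry information about $\tau$. Argue as in Appendix A.4, using the product-group version of Lemma 3 with $N=P$ for functions of the train matrix alone. For an invariant statistic of variance at most one,
$$\|D(\psi-R)\|^2\le Cd^{-P}n^{P+1}.$$
Apply the description of invariant tensors to each factor of the group. It shows that $R$ is a polynomial in traces of words in $A_\tau$ and the two spectral projectors of $\tilde B$, each with at most $P$ letters $A$. The projectors are affine in $\tilde B$, so $R$ is constant along the path. Since $\|\dot A\|_F^2=O(d)$,
$$I\le Cd^2(n/d)^{P+1}=O(1).$$
Inequality (13) finishes this case. The case $s\le0<t$ is symmetric. □

### C.3 Proof of Theorem 3(b)

**Upper bound.** Let $\mathcal K_\epsilon$ be the closed $\epsilon$-neighborhood of $\mathcal K$. Cycle estimators give a uniformly consistent estimate $\hat\omega$. With probability tending to one uniformly, $(\hat\omega,\theta_\phi)\in\mathcal K_\epsilon$.

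Output the midpoint of the extreme values in the fiber of $\mathcal K_\epsilon$ over $\hat\omega$, or zero if that fiber is empty. By compactness, the largest fiber diameter tends to $\Delta$ as $\epsilon\to0$. Thus $\limsup\mathcal R_d(\phi)\le\Delta^2/4$.

**Lower bound.** Take $(\omega,\theta),(\omega,\theta')\in\mathcal K$ with $\theta'-\theta=\Delta$. Set aside a fraction $\delta$ of each spectrum in such a way that both parts retain the original limiting measure. Inside the reserved part, build a control block for the visible reduced words. It can cancel any change of size at most some $r_0>0$ in their normalized traces.

Fix $\epsilon>0$. By the definition of $\mathcal K$, the two points are approximated arbitrarily well by two finite-dimensional pairs whose spectra approximate $\mu$ and $\nu$. Taking direct sums of copies, we may give these pairs a common large dimension $D'$.

Deal the sorted unreserved eigenvalues cyclically into blocks of size $D'$, leaving fewer than $D'$ aside. Each block then has spectral measures close to $\mu$ and $\nu$. Give each block two configurations, using the eigenvectors of the two chosen pairs in sorted order.

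Changing eigenvalues by a small average amount, with eigenvectors fixed, changes normalized word traces and $\theta_\phi$ by a small amount. We can therefore arrange that the two configurations of every block lie within $\epsilon$ of $(\omega,\theta)$ and $(\omega,\theta')$, respectively. Choosing eigenvector signs suitably, the configurations are joined by rotations at a speed bounded independently of $d$.

Divide the blocks into $\lceil1/\epsilon\rceil$ nearly equal groups, and move one group at a time. Throughout this motion, the normalized visible traces stay within $C\epsilon$ of their initial values. Choose $\epsilon$ with $C\epsilon<r_0$, and cancel these changes with the control block.

We obtain a piecewise smooth path in $\Theta_d$ of bounded duration and speed $O(\sqrt d)$. Every visible word is constant along it, and the endpoint values of $\theta_\phi$ differ by at least $\Delta-C(\delta+\epsilon)$.

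Every invisible mixed word has $ps+qt>2$. Theorem 1 with large $N$ therefore gives $I\to0$ uniformly along the path. The total variation distance between the endpoint rotated experiments is at most $\frac12\int\sqrt I\,d\tau=o(1)$.

For two laws whose targets are separated by $\Delta'$, the average mean squared error of any estimator is at least $(1-\mathrm{TV})\Delta'^2/4$. Letting $d\to\infty$, then $\epsilon\to0$, then $\delta\to0$ gives $\liminf\mathcal R_d(\phi)\ge\Delta^2/4$. □
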